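# Stochastic approximation with iterate-dependent Markov noise and no stability assumption: the exact limit sets, and when tightness implies stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which sets can be limit sets of a stochastic approximation algorithm with square-summable noise, without assuming that the iterates are stable. They are the closed invariant sets of the mean o.d.e. on which every semiconcave Lyapunov function, defined nearby, is constant. Necessity is proved for Markov iterate-dependent noise, and sufficiency already holds for martingale noise. For compact sets the condition is strictly stronger than internal chain transitivity, and it is not preserved by time reversal. We use it to find necessary and sufficient conditions on the mean field under which tightness implies stability, convergence in probability implies almost sure convergence, and tight iterates in a domain of attraction converge to the attractor. We also give a planar algorithm with i.i.d. noise and polynomial step-sizes that converges in probability and is almost surely unbounded.

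## I. Introduction

A stochastic approximation algorithm looks for a zero of a vector field $h$ on $\mathbb R^d$ which it observes only through noise. With Markov iterate-dependent noise it takes the form
$$\theta_{n+1}=\theta_n+a(n)\,[f(\theta_n,Y_n)+M_{n+1}],\tag{1}$$
where $P(Y_{n+1}\in\cdot\mid\mathcal F_n)=\Pi_{\theta_n}(Y_n;\cdot)$ and $h(\theta)$ is the stationary average of $f(\theta,\cdot)$. The algorithm is analysed through the o.d.e.
$$\dot\theta(t)=h(\theta(t)).\tag{2}$$
The basic general result is due to Benaïm [5]. It says that the limit set of (1) is internally chain transitive for (2), provided the iterates are *stable*:
$$\sup_n\|\theta_n\|<\infty\quad\text{a.s.}\tag{3}$$
Stability must be established separately. The usual tools are scaling limits [7]–[9], global Lyapunov functions [10] and truncations [11].

Kamal [4] took another route, based on Borkar's lock-in probability [3]. He showed that for a global attractor, *tightness* of the laws of $\theta_n$ can replace (3). Karmakar and Bhatnagar [1] carried this programme to Markov iterate-dependent noise, local attractors, and tightness along a subsequence. Both papers rely on an attractor. They leave open whether tightness can replace stability in general and, if not, for which $h$ it can.

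To answer this, one must know which sets, bounded or not, the iterates can accumulate on. Our results are the following.

1. Almost surely the limit set is empty or *irreducible*, meaning that it is invariant and no semiconcave Lyapunov function near it separates two of its points (Theorem III.3).
2. Conversely, every irreducible set is the almost sure limit set of some algorithm. The law of $\theta_n$ can at the same time be made to converge to any prescribed invariant probability on that set (Theorem IV.3).
3. Tightness implies stability if and only if no unbounded irreducible set carries an invariant probability. An equivalent form uses two Lyapunov functions (Theorem V.1). There is a similar criterion for passing from convergence in probability to almost sure convergence (Theorem V.3).
4. Tight iterates that lie in a domain of attraction with probability tending to one must converge to the attractor if and only if the boundary of the domain carries no invariant probability (Theorem V.4). This identifies a hypothesis missing from [1, Theorem IV.2].
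5. Tightness can fail to imply stability under the standing assumptions of [1], with i.i.d. noise (Theorem VI.1).

Chain transitivity is the sharp condition when arbitrary vanishing errors are allowed [6]. It makes no use of the noise being centred and square-summable. Irreducibility captures exactly this extra information.

Describing recurrence by a class of Lyapunov functions goes back to Auslander [16] for continuous functions. Fathi and Pageault [17] treat Lipschitz functions, which correspond to chains with small total error. Our converse uses the value function of a gambling problem, in the manner of Dubins and Savage [15].

Section II gives the assumptions. Sections III and IV prove the limit set theorem and its converse. Section V derives the criteria and compares them with earlier work. Section VI contains the example, and Section VII concludes.

## II. The Problem and Assumptions

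Fix a Lipschitz function $\sigma:\mathbb R^d\to[1,\infty)$, the scale of the noise, and a Lipschitz vector field $h$ with $\|h\|\le K\sigma$. The usual choice is $\sigma(\theta)=1+\|\theta\|$. Let $\Phi$ be the flow of (2) and let $t(n)=\sum_{k<n}a(k)$. The letter $C$ denotes constants that may change from line to line. For $|t|\le1$,
$$\|\Phi_t(x)-x\|\le C|t|\sigma(x),\qquad \|\Phi_t(x)-x-th(x)\|\le Ct^2\sigma(x).\tag{4}$$

A *scheme* is an adapted recursion (1) that satisfies the following, for some $K$.

**(A1)** The step-sizes are deterministic, positive and non-increasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

**(A2)** $\sup_y\|f(\theta,y)\|\le K\sigma(\theta)$.

**(A3)** The Poisson equation $v_\theta-\Pi_\theta v_\theta=f(\theta,\cdot)-h(\theta)$ has a measurable solution with
$$\|v_\theta(y)\|\le K\sigma(\theta),\qquad \|v_\theta(y)-v_{\theta'}(y)\|\le K\|\theta-\theta'\|.$$

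**(A4)** Almost surely,
$$\sum_n\left(\frac{a(n)\|E[M_{n+1}|\mathcal F_n]\|}{\sigma(\theta_n)}+\frac{a(n)^2E[\|M_{n+1}\|^2|\mathcal F_n]}{\sigma(\theta_n)^2}\right)<\infty .$$

Conditional moments are those of the conditional law, so unconditional integrability is not required.

*Remark 1.* (A3) is a global form of the Poisson equation hypothesis in [1], [2]. It holds for a finite state space if $f$ is Lipschitz in $\theta$, the $\Pi_\theta$ lie in a compact set of irreducible matrices, and $\|\Pi_\theta-\Pi_{\theta'}\|\le K\|\theta-\theta'\|/\sigma(\theta)$. (A4) is a summability condition of Robbins–Siegmund type [12]. It holds for martingale differences with $E[\|M_{n+1}\|^2|\mathcal F_n]\le K\sigma(\theta_n)^2$.

The *limit set* $\Lambda$ of a scheme is the set of limit points of $\{\theta_n\}$ in $\mathbb R^d$. It is empty exactly when $\|\theta_n\|\to\infty$. A scheme is *tight* if the laws of the $\theta_n$ form a tight family. Invariance of sets and measures always refers to $\Phi_t$, $t\in\mathbb R$.

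**Definition 1.** Let $U\subset\mathbb R^d$ be open. A bounded Borel function $V:\mathbb R^d\to\mathbb R$ is a *test function on $U$* if:

**(V1)** $V(\Phi_t(x))\le V(x)$ whenever $t\ge0$ and $\Phi_{[0,t]}(x)\subset U$.

**(V2)** There is $\lambda<\infty$ such that each $x\in U$ has a vector $p_x$ with
$$V(y)\le V(x)+\langle p_x,y-x\rangle+\lambda\frac{\|y-x\|^2}{\sigma(x)^2}\qquad\text{for all }y\in\mathbb R^d .$$

It is *global* if $U=\mathbb R^d$.

Condition (V2) is semiconcavity on the scale of the noise. It holds for bounded $C^2$ functions with $\|\nabla^2V\|\le C/\sigma^2$. Taking $y=x-\sigma(x)p_x/\|p_x\|$ gives
$$\|p_x\|\le(2\|V\|_\infty+\lambda)/\sigma(x).\tag{5}$$
In particular $V$ is continuous on $U$.

A *neighbourhood* of a closed set $L$ is an open set containing $L$. If $L$ is unbounded, we also require it to contain the complement of some ball.

**Definition 2.** A nonempty closed invariant set $L$ is *irreducible* if, for every neighbourhood $U$ of $L$, every test function on $U$ is constant on $L$.

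## III. Limit Sets When the Iterates Need Not Be Stable

The vectors $p_x$ may be discontinuous in $x$, so the usual summation by parts with the Poisson equation is unavailable. We correct the iterate instead, as in the perturbed state method [13]. Put
$$x_n=\theta_n+a(n)v_{\theta_n}(Y_n),\qquad z_n=\Phi_{a(n)}(x_n),\qquad \Delta_{n+1}=x_{n+1}-z_n .$$
The points $\theta_n,x_n,z_n$ are within $Ca(n)\sigma(\theta_n)$ of one another. They therefore have the same limit points, and for large $n$ the values of $\sigma$ at them agree within a factor of $2$.

**Lemma III.1.** *Almost surely $\sum_ne_n<\infty$, where*
$$e_n=\frac{\|E[\Delta_{n+1}|\mathcal F_n]\|}{\sigma(z_n)}+\frac{E[\|\Delta_{n+1}\|^2|\mathcal F_n]}{\sigma(z_n)^2}.$$

*Proof.* Let $\xi_{n+1}=v_{\theta_n}(Y_{n+1})-\Pi_{\theta_n}v_{\theta_n}(Y_n)$. This is a martingale difference of norm at most $2K\sigma(\theta_n)$. By the Poisson equation,
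$$\begin{aligned}x_{n+1}-x_n={}&a(n)[h(\theta_n)+\xi_{n+1}+M_{n+1}]+(a(n+1)-a(n))\,v_{\theta_n}(Y_{n+1})\\&+a(n+1)[v_{\theta_{n+1}}(Y_{n+1})-v_{\theta_n}(Y_{n+1})].\end{aligned}$$
By (4), (A2) and (A3), $\Delta_{n+1}=a(n)[\xi_{n+1}+M_{n+1}]+r_{n+1}$ with
$$\|r_{n+1}\|\le C\big(a(n)^2+a(n)-a(n+1)\big)\sigma(\theta_n)+Ca(n)^2\|M_{n+1}\|.$$
The claim follows from (A1), (A4) and the inequality $u\le1+u^2$. ∎

Let $\nu_n=t(n)^{-1}\sum_{k<n}a(k)\delta_{\theta_k}$. The next lemma is a local version of standard facts [5], [14].

**Lemma III.2.** *The following hold almost surely.*

(i) *If $\Lambda$ is nonempty and bounded, then $\{\theta_n\}$ is bounded.*

(ii) *$\Lambda$ is invariant.*

(iii) *Every probability measure that is a weak limit point of $\{\nu_n\}$ is invariant and is carried by $\Lambda$.*

*If the scheme is tight, then along any given deterministic subsequence $\{\nu_n\}$ almost surely has such a limit point.*

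*Proof.* Lemma III.1 and the conditional Borel–Cantelli lemma give $\|\Delta_{n+1}\|/\sigma(z_n)\to0$. Hence
$$\|x_{n+1}-x_n\|=o(1+\|x_n\|).\tag{6}$$
If $\{x_n\}$ is unbounded and has a limit point, it crosses every large sphere infinitely often. By (6) it has a limit point on each such sphere. This proves (i).

For each integer $R$, the series $\sum_n\Delta_{n+1}1\{\|x_n\|\le R\}$ converges a.s., because its conditional means and variances are absolutely summable. Put $\bar x(s)=x_n$ for $t(n)\le s<t(n+1)$. Then
$$s_k\to\infty,\ \ \bar x(s_k)\to x\quad\Longrightarrow\quad \bar x(s_k+t)\to\Phi_t(x)\quad(t\in\mathbb R).\tag{7}$$
Indeed, take a ball containing the o.d.e. arc from $x$ to $\Phi_t(x)$ in its interior. Apply Gronwall's inequality, forwards or backwards from $s_k$, up to the first exit from this ball. The error tends to zero, so by (6) there is no exit for large $k$. This proves (7), and hence (ii).

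Let $g$ be continuous with compact support. Then $g(\bar x(s+t))-g(\Phi_t(\bar x(s)))\to0$ as $s\to\infty$. Along a subsequence on which $\bar x(s)$ or $\bar x(s+t)$ converges, this follows from (7). If both tend to infinity, both terms are eventually zero. Averaging over $s$ shows that limit points of $\{\nu_n\}$ are invariant. They are carried by $\Lambda$, since each point outside $\Lambda$ lies in a ball visited only finitely often.

If the scheme is tight, there is a continuous $Q\ge0$ tending to infinity at infinity with $\sup_nEQ(\theta_n)<\infty$. Fatou's lemma gives $\liminf\int Q\,d\nu_n<\infty$ a.s. along the given subsequence. Now apply Prokhorov's theorem. ∎

**Theorem III.3.** *For every scheme, almost surely either $\|\theta_n\|\to\infty$ or $\Lambda$ is irreducible.*

*Proof.* Fix an open set $U$ and a test function $V$ on $U$. Let $A_n\in\mathcal F_n$ be the event $\Phi_{[0,a(n)]}(x_n)\subset U$. On $A_n$ apply (V2) at $z_n$, then (5) and (V1). This gives
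$$E[V(x_{n+1})|\mathcal F_n]\le V(x_n)+Ce_n+2\|V\|_\infty1_{A_n^c}.$$
The Robbins–Siegmund theorem [12] states that if $Z_n,\beta_n\ge0$ are adapted and $E[Z_{n+1}|\mathcal F_n]\le Z_n+\beta_n$, then $Z_n$ converges a.s. on $\{\sum\beta_n<\infty\}$. Thus $V(x_n)$ converges a.s. on the event that $A_n$ holds for all large $n$.

Suppose $\Lambda\ne\emptyset$ and $U$ is a neighbourhood of $\Lambda$. Then $A_n$ does hold for all large $n$. For bounded $\Lambda$ this follows from Lemma III.2(i). For unbounded $\Lambda$ it holds because $U^c$ is compact and contains no limit point. Since $V$ is continuous on $U$, it is then constant on $\Lambda$.

It remains to choose the null set independently of $U$ and $V$. Every neighbourhood of a closed set contains one that is a finite union of rational balls and sets $\{\|y\|>k\}$, $k\in\mathbb N$. There are countably many such unions $U$. For each, the restrictions of the test functions lie in the separable metrizable space $C(U)$, so they have a countable dense subset. Constancy on $\Lambda$ passes to locally uniform limits. Together with Lemma III.2(ii), this completes the proof. ∎

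## IV. Every Irreducible Set Is a Limit Set

A *plan* is a finite rooted tree. Each inner vertex carries a dyadic rational time $t>0$ and a centred random vector $\Delta$ with finitely many values, one for each child. To execute the plan from a point, follow the flow for time $t$, jump by $\Delta$, move to the corresponding child, and continue until a leaf is reached. The *cost* is the expected sum of $\|\Delta\|^2/\sigma(z)^2$ over all jumps, where $z$ is the position just before the jump. The empty plan is allowed.

**Lemma IV.1.** *Let $U$ be open, and suppose that every test function on $U$ is constant on a set $A\subset U$. Let $B_1,\dots,B_m$ be open sets meeting $A$, and let $x\in A$ and $\eta>0$. There is a plan which, from every starting point near $x$, has cost less than $\eta$ and with probability greater than $1-\eta$ does the following: it stays in $U$, visits $B_1,\dots,B_m$ at vertices, and ends in $B_m$.*

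*Proof.* First let $m=1$. For $y\in\mathbb R^d$ define
$$W(y)=\sup_{\text{plans}}\big\{P(\text{the path from }y\text{ stays in }U\text{ and ends in }B_1)-\text{cost}\big\}.$$
Then $0\le W\le1$, and $W=1$ on $B_1\cap U$. For a fixed plan, success along each branch is an open condition on $y$, and the cost is continuous in $y$. So the expression in braces is lower semicontinuous, and so is $W$.

Let $t>0$ be dyadic with $\Phi_{[0,t]}(y)\subset U$, and let $\Delta$ be centred and finitely valued. Following this move by nearly optimal plans gives
$$W(y)\ge EW(\Phi_t(y)+\Delta)-E\|\Delta\|^2/\sigma(\Phi_t(y))^2.\tag{8}$$
With $\Delta=0$ this is (V1) for dyadic $t$. Lower semicontinuity extends it to all $t$.

Next fix $y\in U$ and put $g(z)=W(z)-\|z-y\|^2/\sigma(y)^2$. Letting $t\downarrow0$ in (8) gives $g(y)\ge Eg(y+\Delta)$ for every such $\Delta$. Thus $g$ agrees at $y$ with its least concave majorant. That majorant is finite on $\mathbb R^d$, so it has a supergradient at $y$. This is (V2) with $\lambda=1$.

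Hence $W$ is a test function on $U$. It is constant on $A$ and equals $1$ on $A\cap B_1$, so $W(x)=1$. Choose a plan whose value at $x$ exceeds $1-\eta$. By lower semicontinuity, the same holds near $x$.

For $m>1$ use induction. Take $y\in A\cap B_1$ and a plan through $B_2,\dots,B_m$ that works, with $\eta/2$, from an open set $B'\subset B_1$ containing $y$. Attach it to the successful leaves of a plan from $x$ to $B'$, also chosen with $\eta/2$. The required strict inequalities hold at $x$, and again persist near $x$. ∎

The next lemma removes a summable bias by means of rare compensating jumps.

**Lemma IV.2.** *Assume (A1). Let $\{I_n\}$ be adapted to a filtration $\{\mathcal G_n\}$, with finite conditional second moments. Put $\bar I_n=E[I_{n+1}|\mathcal G_n]$ and*
$$d_n=\frac{\|\bar I_n-I_n-a(n)h(I_n)\|}{\sigma(I_n)},\qquad s_n=\frac{E[\|I_{n+1}-\bar I_n\|^2|\mathcal G_n]}{\sigma(I_n)^2}.$$
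*Suppose $\sum(d_n+s_n)<\infty$ a.s. Then, on an extension of the probability space, there is a scheme with $f=h$ and $E[M_{n+1}|\mathcal F_n]=0$ such that almost surely $\theta_n=I_n$ for all large $n$. The point $\theta_0$ is arbitrary.*

*Proof.* Given $\theta_n$, set
$$u_n=\theta_n+a(n)h(\theta_n),\qquad \delta_n=\|\bar I_n-u_n\|/\sigma(\theta_n),\qquad \pi_n=\min(\delta_n,1/2).$$
Using a fresh independent uniform variable, let
$$\theta_{n+1}=\begin{cases}I_{n+1}&\text{with probability }1-\pi_n,\\ \bar I_n-(\bar I_n-u_n)/\pi_n&\text{with probability }\pi_n.\end{cases}$$
Let $\mathcal F_n$ be generated by $\mathcal G_n$ and the uniform variables already used. Then $E[\theta_{n+1}|\mathcal F_n]=u_n$, so $M_{n+1}=(\theta_{n+1}-u_n)/a(n)$ is conditionally centred. With $0/0=0$,
$$a(n)^2E[\|M_{n+1}\|^2|\mathcal F_n]\le E[\|\theta_{n+1}-\bar I_n\|^2|\mathcal F_n]\le s_n\sigma(I_n)^2+\sigma(\theta_n)^2\delta_n^2/\pi_n.\tag{9}$$

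When $\theta_n=I_n$ we have $\pi_n\le d_n$. By the conditional Borel–Cantelli lemma, the two sequences separate only finitely often. They meet again after each separation, because $\pi_n\le1/2$. So they eventually coincide. For large $n$ the right side of (9) is then $(s_n+d_n)\sigma(\theta_n)^2$, which gives (A4). Condition (A3) holds with $v=0$. ∎

**Theorem IV.3.** *Let $L$ be irreducible. There is a scheme, with $f=h$ and $E[M_{n+1}|\mathcal F_n]=0$, whose limit set is almost surely $L$. If $\mu$ is an invariant probability carried by $L$, the scheme can also be chosen so that the law of $\theta_n$ converges to $\mu$ in total variation.*

*Proof.* By Lemma IV.2 it suffices to construct step-sizes and a process $\{I_n\}$ with these limiting properties and with $\sum(d_n+s_n)<\infty$. Suppose first that $\mu$ is given. The process will follow stationary orbits, interrupted in each stage by one tour of $L$ at a random time.

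*Step 1: the tours.* Let $y_1,y_2,\dots$ be dense in $L$. For $j\ge1$ put $\eta_j=2^{-j}$. Let $U_j=\{y:\operatorname{dist}(y,L)<1/j\}$, enlarged by $\{\|y\|>j\}$ if $L$ is unbounded. Choose a compact set $K_j\subset L$ with $\mu(K_j)>1-\eta_j$.

By Lemma IV.1 and compactness, there is a Borel rule assigning one of finitely many plans to each $(u,\xi)\in K_j^2$, with the following property. Executed from $u$, the plan has cost less than $\eta_j$. With probability greater than $1-\eta_j$ it stays in $U_j$, comes within $1/j$ of each of $y_1,\dots,y_j$ at vertices, and ends within $\eta_j$ of $\xi$. Assign the empty plan to all other pairs. Let $T_j$ be the longest duration of these plans.

*Step 2: the step-sizes.* Choose negative powers of two $a_1\ge a_2\ge\cdots$ such that $a_j\le\eta_j$, $a_jT_j\le\eta_j^2$, and every flow time in the plans of stage $j$ is a multiple of $a_j$. Put
$$N_j=\eta_j/a_j^2,\qquad \ell_j=T_j/a_j\le\eta_jN_j .$$
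Stage $j$ consists of the indices $n_j\le n<n_{j+1}=n_j+2N_j$, where $n_1=0$, and uses $a(n)=a_j$. It contributes at least $2$ to $\sum a(n)$ and exactly $2\eta_j$ to $\sum a(n)^2$. So (A1) holds.

*Step 3: the process.* Let $\zeta_0$ have law $\mu$. Suppose that $\zeta_{j-1}$, with law $\mu$, is known at time $n_j$. At that time draw $\tau_j$ uniformly from $\{n_j,\dots,n_j+N_j-1\}$, and draw $\xi_j,\xi'_j$ from $\mu$. These three variables are independent of one another and of the past.

Set $I_n=\Phi_{t(n)}(\zeta_{j-1})$ for $n_j\le n\le\tau_j$. Then execute the plan assigned to $(I_{\tau_j},\xi_j)$. Thus $I_{n+1}=\Phi_{a_j}(I_n)$, plus the prescribed jump whenever a flow period ends. Each jump is revealed when it is made.

The plan ends at an index $\kappa_j\le\tau_j+\ell_j$. With $J_j=\{n_j+\ell_j,\dots,n_j+N_j-1\}$, define
$$\zeta_j=\begin{cases}\Phi_{-t(\kappa_j)}(\xi_j),&\kappa_j\in J_j,\\ \xi_j',&\text{otherwise.}\end{cases}$$
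Set $I_n=\Phi_{t(n)}(\zeta_j)$ for $\kappa_j<n\le n_{j+1}$.

*Step 4: the laws.* Since $\mu$ is invariant, $I_{\tau_j}$ has law $\mu$ and is independent of $\tau_j$. Hence $(\kappa_j-\tau_j,\xi_j)$ is independent of $\tau_j$. Summing over the values of $\kappa_j-\tau_j$ gives
$$P(\kappa_j=m,\ \xi_j\in B)=\mu(B)/N_j\qquad(m\in J_j,\ B\text{ Borel}).$$
Therefore $P(\kappa_j\notin J_j)\le\eta_j$, and $\zeta_j$ has conditional law $\mu$ given $\kappa_j$. This allows the construction to continue.

For $n$ in stage $j$, the conditional law of $I_n$ is $\mu$ on each of the events $\{n\le\tau_j\}$ and $\{\kappa_j<n\}$. The remaining event has probability at most $\ell_j/N_j\le\eta_j$. So the law of $I_n$ converges to $\mu$ in total variation.

*Step 5: the paths.* Call stage $j$ good if $(I_{\tau_j},\xi_j)\in K_j^2$, the plan succeeds, and $\kappa_j\in J_j$. This fails with probability at most $4\eta_j$. Almost surely, therefore, all late stages are good. In a good stage the process stays in $U_j$ and comes within $1/j$ of $y_1,\dots,y_j$. Its limit set is thus $L$.

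By (4) and the cost bound, the sum of the $s_n$ over stage $j$ has mean at most $C\eta_j$. Also $d_n\le Ca_j^2$ for $n\ne\kappa_j$. In a good stage, $I_{\kappa_j+1}=\Phi_{a_j}(\xi_j)$ and $\|I_{\kappa_j}-\xi_j\|<\eta_j$, so $d_{\kappa_j}\le C\eta_j$. Hence $\sum(d_n+s_n)<\infty$ a.s.

If no $\mu$ is given, fix $y_0\in L$. Take $\zeta_0=\xi_j=y_0$ and $\tau_j=n_j$, and always set $\zeta_j=\Phi_{-t(\kappa_j)}(y_0)$. Let $K_j$ consist of $y_0$ and the finitely many possible values of $I_{n_j}$, which depend only on earlier stages. Step 5 then applies without the condition $\kappa_j\in J_j$. ∎

For an irreducible set $L$, let $[L]$ be the set of points at which every global test function takes the same value as on $L$. It contains every irreducible set that meets $L$.

**Corollary IV.4.** *The set $[L]$ is irreducible. There are global test functions $V^+\ge0\ge V^-$ whose common zero set is $[L]$.*

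*Proof.* Repeat the construction with $U_j=\mathbb R^d$ and with $y_1,y_2,\dots$ dense in $[L]$, using Lemma IV.1 for $A=[L]$. The resulting limit set contains $[L]$. By Theorem III.3 it is irreducible, so it is also contained in $[L]$.

Choose global test functions $V_k$ that are dense, for locally uniform convergence, among those vanishing on $L$. Their common zero set is $[L]$.

If $\chi$ is non-decreasing with Lipschitz derivative, then $\chi\circ V_k$ is a global test function. Indeed, (V1) is clear. For $\|y-x\|\le\sigma(x)$, (V2) follows by applying $\chi$ to (V2) for $V_k$ and using Taylor's formula and (5). For other $y$ it follows from boundedness, after increasing $\lambda$. Now put
$$V^+=\sum_kc_k\max(V_k,0)^2,\qquad V^-=-\sum_kc_k\min(V_k,0)^2,$$
with $c_k>0$ so small that the weighted sup norms and constants $\lambda$ are summable. ∎

### A. Discussion on the assumptions

Theorem IV.3 chooses both the step-sizes and the noise. The noise satisfies (A4) but need not be bounded. Consequently the criteria below are necessary and sufficient for the class (A1)–(A4). For a smaller class, such as bounded noise, they remain sufficient, but we do not claim that they are necessary.

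Growing second moments are not essential to the construction. Let $\sigma=1+\|\cdot\|$ and let $\mu$ be a point mass. Write $I_{n+1}=I_n+a(n)[h(I_n)+M_{n+1}]$. The jumps of stage $j$, including the one at $\kappa_j$, have total normalized mean square at most $C\eta_j$. The uniform variable $\tau_j$ spreads this over $N_j=\eta_j/a_j^2$ indices. So $\{I_n\}$ is itself a scheme, with summable bias and $\sup_nE[\|M_{n+1}\|^2/\sigma(I_n)^2]<\infty$.

## V. Tightness, Stability and Almost Sure Convergence

### A. Exact criteria

**Theorem V.1.** *The following are equivalent.*

(a) *Every tight scheme is stable.*

(b) *No unbounded irreducible set carries an invariant probability.*

(c) *For every ergodic invariant probability $\mu$, there are global test functions $V^+\ge0\ge V^-$ whose common zero set is bounded and contains $\operatorname{supp}\mu$.*

*Proof.* Assume (b) and take a tight scheme. By Lemma III.2, $\Lambda$ almost surely carries an invariant probability. It is thus nonempty, and irreducible by Theorem III.3. By (b) it is bounded, and Lemma III.2(i) gives stability.

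If (b) fails, Theorem IV.3 gives a scheme that converges in law and has an unbounded limit set. So (a) fails.

Now let $\mu$ be ergodic, and let $V$ be a test function on a neighbourhood of $\operatorname{supp}\mu$. On the support, $V\circ\Phi_t\le V$ for $t\ge0$, and the two sides have the same integral. By ergodicity and continuity, $V$ is constant there. So $\operatorname{supp}\mu$ is irreducible. Under (b), Corollary IV.4 applied to this set gives (c).

Conversely, an irreducible set that carries an invariant probability carries an ergodic one. The corresponding functions $V^\pm$ in (c) vanish on the whole set, which is therefore bounded. ∎

**Theorem V.2.** *Every scheme is almost surely either bounded or divergent to infinity if and only if all irreducible sets are bounded.*

*Proof.* Combine Theorem III.3, Lemma III.2(i) and Theorem IV.3. ∎

*Remark 2.* In [1], a scheme is called asymptotically tight if for every $\epsilon>0$ some compact set $K_\epsilon$ has $\limsup_nP(\theta_n\in K_\epsilon)\ge1-\epsilon$. This excludes divergence to infinity. Hence, for asymptotic tightness to imply stability, the condition of Theorem V.2 is sufficient and that of Theorem V.1 is necessary.

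**Theorem V.3.** *Let $h(\theta^*)=0$. Every scheme that converges to $\theta^*$ in probability does so almost surely if and only if there are global test functions $V^+\ge0\ge V^-$ whose only common zero is $\theta^*$.*

*Proof.* Convergence in probability gives $\theta^*\in\Lambda$ a.s. If $V^\pm$ exist, Theorem III.3 forces $\Lambda=\{\theta^*\}$, and Lemma III.2(i) gives convergence. Otherwise Corollary IV.4 shows that $[\{\theta^*\}]$ is an irreducible set with more than one point. Apply Theorem IV.3 to it, with $\mu=\delta_{\theta^*}$. ∎

**Theorem V.4.** *Let $H$ be a compact asymptotically stable invariant set with domain of attraction $G$. The following are equivalent.*

(a) *Every tight scheme with $P(\theta_n\in G)\to1$ converges to $H$ almost surely.*

(b) *The boundary $\partial G$ carries no invariant probability.*

*Proof.* By Wilson's theorem [18], there is a smooth proper function $V_0:G\to[0,\infty)$ that vanishes exactly on $H$ and decreases strictly along orbits in $G\setminus H$. Let $\chi$ be smooth, strictly increasing on $[0,R]$ and constant afterwards. Then $\chi\circ V_0$, extended by that constant outside $G$, is a global test function. Since $R$ is arbitrary, an irreducible set that meets $G$ lies in $H$. So almost surely either $\theta_n\to H$ or $\Lambda\cap G=\emptyset$.

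Take a scheme as in (a). Then $E\nu_n(G^c)\to0$, so $\nu_n(G^c)\to0$ a.s. along a deterministic subsequence. By Lemma III.2, $\Lambda\cap\bar G$ almost surely carries an invariant probability. Under (b) this excludes $\Lambda\cap G=\emptyset$.

Conversely, let $\mu$ be an invariant probability on $\partial G$, and let $\zeta$ have law $\mu$. Take any step-sizes satisfying (A1). Let $I_n$ be the first point of a fixed dense sequence in $G$ that lies within $a(n)^2$ of $\Phi_{t(n)}(\zeta)$. Then $s_n=0$ and $d_n\le Ca(n)^2$. The scheme given by Lemma IV.2 converges in law to $\mu$ and is eventually in $G$. Its distance to $\partial G$ tends to zero, so it does not converge to $H$. ∎

### B. Verifying the criteria

1) *Dimension one.* Between any two points there is an interval on which $h\ge0$ or $h\le0$. A smooth monotone step of the right direction on that interval is a global test function. So irreducible sets are single points, and the conditions of Theorems V.1–V.3 always hold.

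2) *A saddle.* Let $h(x,y)=(x,-y)$ and $\sigma=1+\|\cdot\|$. Then Theorems V.1 and V.3 apply with
$$V^+=\frac{y^2}{1+x^2+y^2},\qquad V^-=-\frac{x^2}{1+x^2+y^2}.$$
Here tightness implies stability although there is no attractor to lock into.

3) *A double integrator.* Let $h(x,y)=(y,0)$. Orbits just above and just below the horizontal axis run in opposite directions. By continuity, the axis is irreducible. It consists of equilibria, so the condition of Theorem V.1 fails.

### C. Comparison with related literature

*Chain transitivity.* By Theorem IV.3 and Benaïm's theorem, compact irreducible sets are internally chain transitive. The converse is false. Near the unit circle, use polar coordinates with $y=r-1$ and consider
$$\dot y=-y,\qquad\dot\varphi=|y|.$$
The orbits from $(\varphi,\pm y)$ converge to $(\varphi+|y|,0)$. For small $y>0$, a test function therefore satisfies
$$V(\varphi+y,0)\le\tfrac12[V(\varphi,y)+V(\varphi,-y)]\le V(\varphi,0)+\lambda y^2 .$$
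So $V(\cdot,0)$ is non-increasing and periodic, and the circle is irreducible.

For the reversed field, $\sin\varphi-2|y|$ is semiconcave and non-increasing along orbits. After a cut-off it is a test function near the circle, so the circle is not irreducible. It is internally chain transitive for both fields.

Thus no notion of recurrence that is symmetric under time reversal can describe the limit sets. In particular, one cannot replace semiconcave test functions by smooth ones, since $V\mapsto-V$ would restore the symmetry.

*Convergence under tightness.* For a global attractor, the first paragraph of the proof of Theorem V.4 and Remark 2 recover the conclusions of [4] and [1] under our assumptions.

For a local attractor, [1, Theorem IV.2] asserts statement (a) of Theorem V.4 with no condition on $\partial G$. Its proof takes $K_\epsilon\cap G$ to be relatively compact in $G$, which need not hold. Some condition is needed even without noise. Let $h(x,y)=(-x,\ y-3x^2)$ near the origin, and let the upper branch of the unstable manifold tend to a sink $H$. The quantity $u=y-x^2$ satisfies $\dot u=u$, so points near the origin with $u>0$ lie in $G$. The noiseless recursion gives
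$$u_{n+1}=(1+a(n))u_n-a(n)^2x_n^2.$$
For $a(0)<1$ and small $x_0\neq0$, it has the solution
$$u_n=\sum_{k\ge n}a(k)^2x_k^2\prod_{i=n}^k(1+a(i))^{-1}>0 .$$
These iterates stay in $G$ and converge to the saddle.

## VI. A Tight and Unstable Algorithm with I.I.D. Noise

Identify $\mathbb R^2$ with $\mathbb C$ and write $\theta=re^{i\varphi}$. With $s=\max(\sin\varphi,0)$, put
$$b(\varphi)=\frac{s}{\log(e/s)},\qquad c(\varphi)=2\max(-\sin\varphi,0),$$
where $b=0$ if $s=0$. Define
$$h(\theta)=e^{i\varphi}\,[\,b(\varphi)-c(\varphi)(r-1)\,]+i\theta\,(1-\cos\varphi)\qquad(r\ge1),$$
and $h(\theta)=r\,h(e^{i\varphi})$ for $r<1$. This field is globally Lipschitz.

**Theorem VI.1.** *Let $\varepsilon_n$ be independent uniform signs, and let $a(n)=(n+4)^{-\alpha}$ with $1/2<\alpha<3/4$. The iterates*
$$\theta_{n+1}=\theta_n+a(n)[h(\theta_n)+i\theta_n\varepsilon_{n+1}],\qquad\theta_0=1,$$
*converge to $1$ in probability, and $\limsup_n|\theta_n|=\infty$ almost surely.*

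The angle is a noisy saddle-node. The exponent $3/4$ for such a point is known [19], and its scaling limit is the Riccati diffusion of Frisch and Lloyd [20]. The radial field turns the rare revolutions of the angle into unbounded excursions.

*Proof.* Since $a(n)\le1/2$, we have $q_n:=|\theta_n|-1\ge0$ for all $n$. Lifting the angle to $\mathbb R$ gives
$$\varphi_{n+1}=\varphi_n+a(n)[1-\cos\varphi_n+\varepsilon_{n+1}]+O(a(n)^2),\tag{10}$$
$$0\le q_{n+1}-[1-a(n)c(\varphi_n)]q_n-a(n)b(\varphi_n)\le Ca(n)^2(1+q_n).\tag{11}$$
In particular $q_n\le C(1+t(n))$.

*Step 1: rescaling the angle.* Fix $S>0$. For large $n$, put $\rho=a(n)^{1/3}$ and $m=n-\lceil S\rho^{-4}\rceil$. Since $\alpha<3/4$, we have $n-m=o(n)$. So $a(k)/\rho^3\to1$ uniformly for $m\le k\le n$.

Define $\psi$ by $\tan(\psi/2)=\rho^{-1}\tan(\varphi/2)$, using the increasing branch that fixes the multiples of $\pi$. With $g(\psi)=\cos^2(\psi/2)$,
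$$\frac{d\psi}{d\varphi}=\rho^{-1}g(\psi)+\rho\sin^2(\psi/2),\qquad(1-\cos\varphi)\frac{d\psi}{d\varphi}=\rho(1-\cos\psi).$$
By (10) and Taylor's formula, the increments of $\psi_k$ are $O(\rho^2)$. Their conditional means and variances are, uniformly,
$$\rho^4\big[1-\cos\psi_k+\tfrac12gg'(\psi_k)+o(1)\big]\quad\text{and}\quad\rho^4\big[g(\psi_k)^2+o(1)\big].$$
The diffusion approximation theorem [21, Theorem 7.4.1] applies along any sequence of states at time $m$ for which $\psi_m$ converges modulo $2\pi$. In the time variable $\rho^4(k-m)$, the process converges in law to
$$d\Psi=(1-\cos\Psi)\,ds+g(\Psi)\circ dB .$$

The process $Z=\tan(\Psi/2)$ solves $dZ=Z^2ds+\frac12dB$. It never reaches $-\infty$, and its mean time to reach $+\infty$ is at most
$$8\iint_{y<x}e^{-8(x^3-y^3)/3}\,dy\,dx<\infty$$
from any starting point. So $\Psi$ crosses the odd multiples of $\pi$ successively, and only upwards. Moreover $\Psi_S$ has a density by Hörmander's theorem, since at the zeros of $g$ both the drift and $g''$ are nonzero.

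Given $\eta>0$, we can therefore choose $S$, and then $\delta>0$, so that the following open event has probability greater than $1-\eta$:
$$\text{for some integer }j:\quad\Psi_0<(2j-3)\pi,\quad\Psi_S>(2j-1)\pi+\delta,\quad\max_{[0,S]}\Psi<(2j+1)\pi-\delta .$$
The choice of $\delta$ is uniform in $\Psi_0$, by compactness and lower semicontinuity. Let $E_n$ be the same event for $\psi_m,\dots,\psi_n$. Then $P(E_n|\mathcal F_m)\ge1-2\eta$ for all large $n$.

*Step 2: unboundedness.* Take $\eta=1/4$ and disjoint windows $[m,n]$. By the conditional Borel–Cantelli lemma, the angle makes infinitely many full turns. So every $\epsilon\in(0,\pi/2)$ is a limit point of $\varphi_n$ modulo $2\pi$.

The series $\sum a(n)\varepsilon_{n+1}$ converges a.s. By (10), the angle therefore asymptotically follows $\dot\varphi=1-\cos\varphi$ over bounded time intervals. While it moves from $\epsilon$ to $\pi/2$ we have $c=0$. Hence (11) gives
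$$\limsup_nq_n\ge\int_\epsilon^{\pi/2}\frac{b(\varphi)}{1-\cos\varphi}\,d\varphi .$$
Near $0$ the integrand is asymptotic to $2/(\varphi\log(e/\varphi))$. The integral thus tends to infinity as $\epsilon\downarrow0$.

*Step 3: convergence in probability.* Work on $E_n$. Let $l$ be the last index in $[m,n]$ with $\varphi_l\le(2j-1)\pi$. There is $A=A(\delta)$ such that
$$|\varphi_n-2j\pi|\le A\rho,\qquad-\pi<\varphi_k-2j\pi\le A\rho\quad(l<k\le n).$$
The window has o.d.e. length $O(1/\rho)$, so
$$\sum_{l<k<n}a(k)b(\varphi_k)=O(1/\log(1/\rho)).\tag{12}$$

Let $F(\varphi)=\log(\rho^2+1-\cos\varphi)$. Then $|F'|\le C/\rho$, $|F''|\le C/\rho^2$, and $(1-\cos\varphi)F'=\sin\varphi+O(\rho)$. By (10),
$$F(\varphi_{k+1})-F(\varphi_k)=a(k)\sin\varphi_k+a(k)F'(\varphi_k)\varepsilon_{k+1}+O(\rho^4).$$
The martingale terms have total variance $O(1)$ over the window. By Doob's inequality, the maximum of their partial sums is $O_P(1)$. On $E_n$ we have $F(\varphi_{l+1})=O(1)$ and $F(\varphi_n)=2\log\rho+O(1)$. Since $c\ge-2\sin\varphi$,
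$$\sum_{l<k<n}a(k)c(\varphi_k)\ge4\log(1/\rho)-O_P(1).\tag{13}$$

Iterate (11) from $l+1$ to $n$, using (12) and (13). On $E_n$ this gives
$$q_n\le O_P(\rho^4t(n))+o(1).$$
Now $\rho^4t(n)=O(n^{1-7\alpha/3})\to0$. Hence $\limsup_nP(|\theta_n-1|>\epsilon)\le2\eta$ for every $\epsilon>0$. As $\eta$ is arbitrary, the proof is complete. ∎

## VII. Conclusion

Under (A1)–(A4), the nonempty limit sets of stochastic approximation are exactly the irreducible sets, whether or not the iterates are stable. This determines the mean fields for which tightness can replace stability, and shows that two Lyapunov functions for each ergodic measure always suffice to certify it.

Two questions remain. The first is the exact criterion for bounded noise and a prescribed step-size sequence. The second concerns tightness along a subsequence, which Remark 2 decides except when unbounded irreducible sets exist and none of them carries an invariant probability.
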